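\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\sf E}}
\renewcommand{\P}{{\sf P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rk}}

\title{Fully-Adaptive Defense in Scale-Free Random Networks:\\
Epidemic Thresholds and the Critical Speed of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In random networks with power-law degrees, a constant cure rate gives no epidemic threshold: arbitrarily weak viruses can spread. Xu, Lu, Xu and Zhan proposed a {\em fully-adaptive} defense, in which each node raises its cure rate in proportion to its accumulated infection. We determine when such a defense restores the threshold, and how slowly it may adapt. We study the exact stochastic Susceptible-Infectious-Susceptible (SIS) process, started from one random node, on the configuration model with degree distribution $D$ and branching factor $\mu>1$. A node that has been infected for a total time $L$ is cured at rate $f(L)$. For linear $f$, outbreaks of sufficiently weak viruses are bounded in probability if and only if $\mu<\infty$ and $\E[D^2(\log D)^{\log_2\mu}]<\infty$. Otherwise every virus reaches a positive fraction of the network with probability bounded away from zero. When $\P(D>x)\asymp x^{1-\tau}$ with $\tau>3$, the critical response is
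\[
f(L)=\exp\big(c_*\sqrt{\log L}\big),\qquad c_*=\sqrt{\log\mu/(\tau-3)}.
\]
This response restores the threshold. If the cure rates are capped by the same expression with a smaller constant, then no defense does, even one that sees the whole network. For $2<\tau\le3$, no response $f$ suffices. Finally, if the degrees have a bounded moment of order greater than two, a polynomial response confines a weak virus to $o(n)$ of the $n$ nodes even when the attacker chooses $o(n)$ initial nodes.
\end{abstract}

\noindent{\bf Keywords}: adaptive defense, virus epidemics, contact process, epidemic threshold, scale-free network, configuration model

\section{Introduction}

One purpose of epidemic models in computer security is to identify defenses that keep a virus from spreading. In networks with heavy-tailed degrees, curing all nodes at one constant rate is not such a defense. A node of large degree and its neighbors reinfect each other for a very long time, during which the virus finds other nodes of large degree. This happens however small the infection rate is.

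Xu, Lu, Xu and Zhan \cite{Xu} proposed a defense that needs no knowledge of the network or of the virus. In their {\em fully-adaptive} scenario, the cure rate of node $v$ obeys $d\beta_v/dt=\rho\, i_v(t)$, where $i_v$ is its infection level. They proved in a mean-field model that the virus then dies out, for every $\rho>0$ and every finite network. This does not say how far the virus gets before it dies. Their bound on the accumulated infection in a network of $n$ nodes has order $n^{5/2}$, so it allows every node to be compromised. They ended by asking for necessary conditions and for optimal adaptive strategies.

We take up both questions for the exact stochastic process in large random networks. We require the virus to die out while the outbreak is still local, and we ask for the slowest growth of the cure rates that achieves this.

\subsection{Our Contributions}

Let $L_v(t)$ be the total time for which $v$ has been infected up to time $t$, and let its cure rate be $f(L_v(t))$ for a nondecreasing {\em response function} $f$. The rule of \cite{Xu}, driven by the actual state of the node, is $f(x)=\rho x$. The network is an undirected configuration model with limiting degree $D$ and branching factor $\mu=\E[D(D-1)]/\E D>1$. The virus starts from one random node. The threshold is {\em positive} if sufficiently weak viruses cause only outbreaks that are bounded in probability. It is {\em zero} if every virus has a nonvanishing chance of reaching a positive fraction of the nodes.

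We prove a general sufficient condition and a general necessary condition for a positive threshold (Theorems \ref{thm:suff} and \ref{thm:nec}). They meet in the following two settings.

\begin{itemize}
\item {\em The rule of Xu et al., for every degree distribution} (Theorem \ref{thm:poly}). The threshold is positive if
\[
\mu<\infty\qquad\text{and}\qquad \E\big[D^2(\log D)^{\log_2\mu}\big]<\infty,
\]
and it is zero otherwise. For $f(x)\asymp x^a$, the base $2$ becomes $1+a$. A constant cure rate requires an exponential moment of $D$ \cite{BNNS,HD}, so adaptation reduces the requirement to slightly more than a second moment.

\item {\em The critical speed in scale-free networks} (Theorem \ref{thm:speed}). Suppose $\P(D>x)\asymp x^{1-\tau}$ with $\tau>3$, and put $c_*=\sqrt{\log\mu/(\tau-3)}$. A response of order $\exp(c\sqrt{\log x})$ gives a positive threshold if and only if $c\ge c_*$. The negative half holds for every defense whose rates are capped by that response, including centralized defenses with full information. For $2<\tau\le 3$, every cap of the form $f(L_v)$ gives threshold zero.
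\end{itemize}

We also let the attacker choose the initially infected nodes. For polynomial responses and degrees with a bounded $(2+\epsilon)$-th moment, a weak virus started from any $o(n)$ nodes reaches only $o(n)$ nodes (Theorem \ref{thm:seeds}).

The following heuristic explains the formulas. Let $F(x)=\int_0^xf$. A node needs about $F(\ell)$ infections to accumulate infected time $\ell$, so the neighbor that supplies them must be infected for a time of order $F(\ell)$. Infected times therefore descend a ladder $\ell_{k+1}\approx F(\ell_k)$, one level per hop. A node of degree $d$ sustains the infection until the nearby cure rates reach about $\sqrt d$. It thus infects the network out to the distance $k$ given by $f(\ell_k)^2\approx d$, which comprises about $d\mu^k$ nodes. This distance is about $\log_2\log d$ for the linear rule, and about $c^{-2}\log d$ for the response $\exp(c\sqrt{\log x})$.

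There are two obstacles to a proof. The usual monotone coupling fails, because an extra infection strengthens the node that receives it. Also, nodes of large degree reinforce each other, and a sharp result must ignore those that the virus has not yet reached.

\subsection{Related Work}

The closest work is \cite{Xu}. Walsh, Ye, Anderson and Sun \cite{WYAS} studied a family of decentralized adaptive gains for the deterministic SIS model, and proved extinction with finite limiting gains. Both papers concern a fixed network in a mean-field model. We know of no earlier threshold result for the stochastic process under such rules.

For constant rates, the spectral condition of \cite{CWWLF,GMT} guarantees fast extinction, but it requires a cure rate that grows with the largest degree. Vanishing thresholds in scale-free networks were predicted for $\tau\le3$ in \cite{PV}, and proved for preferential attachment in \cite{BBCS}. Chatterjee and Durrett \cite{CD} showed that the threshold vanishes for $\tau>3$ as well. The exponential-moment criterion is due to Huang and Durrett \cite{HD} and Bhamidi, Nam, Nguyen and Sly \cite{BNNS}.

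A threshold can be restored by rates that depend on the degrees \cite{BCGS,BKV}, or by continually resampling the edges when $\tau>4$ \cite{JM}. He, Dhara and Mukherjee \cite{HDM} recently proved that temporary immunity does not restore it for any $\tau>2$. Fernley, M\"orters and Ortgiese \cite{FMO} analyzed Erd\H{o}s--R\'enyi networks that rewire in response to infection; like them, we measure the number of nodes ever infected. Stacey \cite{Sta} studied a different form of memory, in which first infections and reinfections have different rates.

We borrow several techniques. Lemma \ref{lem:barrier} is modeled on the least action principle for sandpiles \cite{FLP}. Survival through stars joined by paths goes back to \cite{Pem,BBCS,CD}. Radii of influence around large degrees appear in \cite{MS}, recursions over subtrees in \cite{BNNS}, and size-biased paths in \cite{LPP}.

\smallskip
\noindent{\bf Outline}: Section \ref{sec:main} contains the model, the two general conditions and their consequences. Section \ref{sec:concl} lists open problems.

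\section{Fully-Adaptive Epidemic Dynamics: Model and Analysis}
\label{sec:main}

\subsection{The model}

\noindent{\bf Primary parameters}.
Let $G=(V,E)$ be an undirected graph with $n$ nodes. Parallel edges act separately and are counted separately in sums over neighbors $u\sim v$. Loops transmit nothing. We write $X_v(t)=1$ if $v$ is infected at time $t$ and $X_v(t)=0$ if it is susceptible, and we put $L_v(t)=\int_0^tX_v(s)\,ds$. An infected node infects each susceptible neighbor at rate $\gamma>0$, and is cured at rate $\beta_v(t)$.

A {\em defense} specifies $\beta_v(t)\ge0$ as a measurable function of $t$, of $G$ and of the states of all nodes before time $t$. The rates must be bounded on bounded time intervals. A {\em response function} is a nondecreasing $f:[0,\infty)\to[0,\infty)$ that does not depend on $n$. We put $F(x)=\int_0^xf$. A defense is {\em at least $f$} if $\beta_v(t)\ge f(L_v(t))$ always holds, and {\em at most $f$} if $\beta_v(t)\le f(L_v(t))$ always holds.

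\smallskip
\noindent{\bf Networks and thresholds}.
In the configuration model $G_n$, each node has a prescribed number of half-edges, and these are paired uniformly at random. Let $D_n$ be the degree of a uniformly chosen node. We assume throughout that $D_n\to D$ in distribution and $\E D_n\to\E D\in(0,\infty)$. The {\em forward degree} of a node is its degree minus one. Seen along a random edge, it has the limiting law
\[
\P(\xi=j)=(j+1)\P(D=j+1)/\E D .
\]
We assume that $\mu=\E\xi\in(1,\infty]$. Let $\mathcal T$ be the branching tree in which the root has offspring law $D$ and every other node has offspring law $\xi$. For fixed $r$, the ball of radius $r$ around a uniform node of $G_n$ converges in total variation to the first $r$ generations of $\mathcal T$ \cite[Chapter 4]{vdH}.

Let $Z_n$ be the number of nodes of $G_n$ that are ever infected. Unless stated otherwise, one uniformly chosen node is infected at time $0$.
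\begin{itemize}
\item A defense has a {\em positive threshold} if there is $\gamma_0>0$ such that, for each $\gamma\le\gamma_0$, both $Z_n$ and the extinction time are tight as $n\to\infty$.
\item It has {\em threshold zero} if for each $\gamma>0$ there is $\delta>0$ with $\liminf_n\P(Z_n\ge\delta n)>0$.
\end{itemize}

\noindent{\bf Other notations}.
We write $\E[Y;A]=\E[Y\one_A]$, and $g\asymp h$ if $g/h$ is eventually bounded above and below by positive constants. Logarithms are natural unless a base is shown, and $\log 0$ is read as $0$ in moment conditions. If $W$ is Poisson or binomial, then
\begin{equation}\label{eq:chernoff}
\P(W\ge x)\le2^{-x}\quad\text{for }x\ge6\,\E W,\qquad \P(W\le \E W/2)\le e^{-\E W/8}.
\end{equation}

We also use the size-biasing identity, for $\mu<\infty$. The expected number of paths $x_0,\dots,x_r$ from the root of $\mathcal T$ to depth $r$ that have a given property equals
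\begin{equation}\label{eq:spine}
\E D\cdot\mu^{r-1}\,\P^*(\text{the distinguished path has the property}).
\end{equation}
Under $\P^*$, the offspring numbers of $x_0,\dots,x_{r-1}$ are size-biased, the others are unchanged, and all are independent.

\smallskip
\noindent{\bf The balance equation}.
Give each node a Poisson process $R_v$ of rate $1$, and each oriented edge a Poisson process $N_{uv}$ of rate $\gamma$, all independent. We call these the {\em clocks}. By a random time change \cite[Chapter 6]{EK}, the epidemic is constructed jump by jump from
\begin{equation}\label{eq:balance}
X_v(t)=X_v(0)+\sum_{u\sim v}N_{uv}\big(C_{uv}(t)\big)-R_v\big(B_v(t)\big),
\end{equation}
where $C_{uv}(t)=\int_0^tX_u(1-X_v)\,ds$ and $B_v(t)=\int_0^t\beta_vX_v\,ds$. We have
\begin{equation}\label{eq:sandwich}
L_u(t)-L_v(t)\le C_{uv}(t)\le L_u(t).
\end{equation}
Moreover, $B_v\ge F(L_v)$ if the defense is at least $f$, and $B_v\le F(L_v)$ if it is at most $f$. These inequalities will replace monotonicity. As a first use, we show that the extinction theorem of \cite{Xu} has a stochastic counterpart.

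\begin{proposition}\label{prop:cost}
\emph{(extinction and cost in an arbitrary network)}
Let $\beta_v=\rho L_v$ with $\rho>0$. For every finite undirected graph and every initial configuration, the virus dies out almost surely, and
\[
\Big(\frac1n\sum_v\E\beta_v(\infty)^2\Big)^{1/2}\le\sqrt{2\rho}+2\gamma\Big(\frac1n\sum_v\deg(v)^2\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Taking expectations in \eqref{eq:balance} gives $\frac\rho2\E L_v(t)^2\le1+\gamma\sum_{u\sim v}\E L_u(t)$. Put $\Lambda^2=\sum_v\E L_v(t)^2$ and $d^2=\sum_v\deg(v)^2$. Summing over $v$ and using Cauchy--Schwarz, we get $\frac\rho2\Lambda^2\le n+\gamma d\Lambda$. Hence $\rho\Lambda\le\sqrt{2\rho n}+2\gamma d$. Now let $t\to\infty$. The extinction time is at most $\sum_vL_v(\infty)$, which is finite.
\end{proof}

\subsection{A sufficient condition for a positive threshold}

In this subsection the defense is at least $f$. Fix $\eta\in(0,1]$, and fix positive numbers $\ell_k$ with $\ell_{k+1}/\ell_k\to\infty$ and $F(\ell_k)/\ell_k\to\infty$. Call a node $v$ {\em $k$-regular} if, for all $j\ge k$,
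\[
R_v(F(\ell_j))\ge F(\ell_j)/2\qquad\text{and}\qquad N_{vu}(\ell_j)\le\eta\ell_j\quad\text{for every edge }vu.
\]
Different nodes use disjoint sets of clocks in this definition. Suppose $\gamma\le\eta/6$. By \eqref{eq:chernoff}, for all large $k$, a node of degree at most $s$ fails to be $k$-regular with probability at most
\begin{equation}\label{eq:irregular}
\sum_{j\ge k}\big(e^{-F(\ell_j)/8}+s2^{-\eta\ell_j}\big)\le(s+1)e^{-\eta\ell_k/2}.
\end{equation}

\begin{lemma}\label{lem:barrier}
\emph{(barrier)}
Let $U\subseteq V$. Suppose each $v\in U$ is assigned a level $k_v$ such that $v$ is $k_v$-regular in the subgraph induced by $U$, and
\begin{equation}\label{eq:barrier}
1+\eta\sum_{u\in U,\ u\sim v}\ell_{k_u}<F(\ell_{k_v})/2.
\end{equation}
Then $L_v(t)<\ell_{k_v}$ for all $v\in U$, as long as $L_u(t)=0$ for all $u\notin U$.
\end{lemma}

\begin{proof}
Otherwise, consider the first time at which some $v\in U$ has $L_v=\ell_{k_v}$. At that time $L_u\le\ell_{k_u}$ on $U$ and $L_u=0$ off $U$. By \eqref{eq:sandwich} and regularity, the positive terms of \eqref{eq:balance} total at most the left side of \eqref{eq:barrier}. The number of cures is at least the right side. Thus $X_v<0$, which is impossible.
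\end{proof}

\begin{theorem}\label{thm:suff}
\emph{(a general sufficient condition)}
Let $\mu<\infty$ and let the defense be at least $f$. Suppose there are positive numbers $\ell_k$, with ratios $g_k=\ell_{k+1}/\ell_k$, such that
\begin{equation}\label{eq:ladder}
\ell_{k+1}=O(F(\ell_k)),\qquad\liminf_k g_{k+1}/g_k>1,\qquad\log\ell_{k+1}=O(\log\ell_k),
\end{equation}
and
\begin{equation}\label{eq:conv}
\sum_k\mu^k\,\E[\xi;\ \xi>g_k^2]<\infty.
\end{equation}
Then the defense has a positive threshold.
\end{theorem}

\begin{proof}
{\em Step 1: constants.}
Choose $\lambda>1$ and $\theta\ge1$ such that, for all large $k$,
\[
g_{k+1}\ge\lambda g_k,\qquad g_k\ge\lambda^2,\qquad4\theta<\ell_{k+1}\le\theta F(\ell_k).
\]
Put $\eta=1/(20\theta)$. Let $K$ be so large that these inequalities and \eqref{eq:irregular} hold for $k\ge K$. For levels $k_v\ge K$, condition \eqref{eq:barrier} then follows from
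\begin{equation}\label{eq:five}
\sum_{u\in U,\ u\sim v}\ell_{k_u}\le5\ell_{k_v+1}.
\end{equation}

Put $d_K=g_K$, and $d_k=g_kg_{k-1}$ for $k>K$. Then $d_{k+1}\ge\lambda^2d_k$. For $k\ge K$ define
\[
t_k=\E[\xi;\xi>d_k],\qquad e_k=(d_k+3)e^{-\eta\ell_k/2}+2^{-g_k},\qquad s_k=t_k+d_ke_k,
\]
and let $S=\sum_{k\ge K}\mu^{k-K}s_k$. We claim that $S\to0$ as $K\to\infty$. First, $t_K\to0$ because $\mu<\infty$. The other $t_k$ contribute at most a tail of \eqref{eq:conv}, because $d_k\ge g_{k-1}^2$. Finally, \eqref{eq:ladder} bounds both $\mu^k$ and $d_k$ by fixed powers of $g_k$, and also by fixed powers of $\ell_k$. So the terms $d_ke_k$ contribute at most the tail of a convergent series.

Define
\[
q_k=\sum_{j\ge k}\lambda^{j-k+1}\mu^{j-k}s_j/d_j,\qquad\text{so that}\qquad q_k/\lambda=s_k/d_k+\mu q_{k+1}.
\]
Since $d_k/d_j\le\lambda^{-2(j-k)}$ for $j\ge k$, we have
\begin{equation}\label{eq:qsum}
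\sum_{k\ge K}\mu^{k-K}d_kq_k\le S':=\frac{\lambda^2}{\lambda-1}S .
\end{equation}
Fix $K$ so large that $\mu S'\le\min\{1-1/\lambda,\,1/8\}$. Let $\gamma\le\gamma_0:=\min\{\eta/6,\,1/(4\mu\ell_K)\}$.

\smallskip
{\em Step 2: heights.}
Let $T$ consist of the first $r$ generations of $\mathcal T$, with their clocks. We define heights $H_v\ge K$ from the leaves upward. Say that $v$ is {\em balanced at level $k\ge K$} with respect to a set $\mathcal C$ of its children if
\begin{itemize}
\item $v$ is $k$-regular in $T$, and $|\mathcal C|\le d_k$;
\item among the $w\in\mathcal C$, none has $H_w>k+1$, at most one has $H_w>k$, and at most $g_k$ have $H_w\ge k$.
\end{itemize}
A node that is balanced at one level is balanced at every higher level. Let $H_v$ be the least level at which $v$ is balanced with respect to all its children. It is finite almost surely.

Suppose $v$ is balanced at level $k$, and give each $w\in\mathcal C$ the level
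\begin{equation}\label{eq:down}
k_w=\max\{H_w,\,k-1\}.
\end{equation}
Then $w$ is balanced at level $k_w$, we have $k\le k_w+1$, and
\begin{equation}\label{eq:three}
\sum_{w\in\mathcal C}\ell_{k_w}\le\ell_{k+1}+g_k\ell_k+d_k\ell_{k-1}\one_{k>K}\le3\ell_{k+1}.
\end{equation}
Iterating \eqref{eq:down} therefore gives \eqref{eq:five} at every node of the subtrees rooted in $\mathcal C$.

We claim that every non-root node satisfies
\begin{equation}\label{eq:height}
\P(H_v>k)\le q_k\qquad(k\ge K).
\end{equation}
Use induction from the leaves, and condition on $v$ having a given number of children that is at most $d_k$. Their heights are independent. For $k>K$, the number of them with $H_w\ge k$ has mean at most $d_kq_{k-1}\le g_kd_{k-1}q_{k-1}\le g_k/8$. So this number exceeds $g_k$ with probability at most $2^{-g_k}$. For $k=K$ it cannot exceed $g_K$. This failure and the failure of regularity have total probability at most $e_k$. Adding the remaining ways to be unbalanced gives
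\begin{align*}
\P(H_v>k)&\le\P(\xi>d_k)+e_k+\mu q_{k+1}+\E[\xi^2;\xi\le d_k]\,q_k^2\\
&\le s_k/d_k+\mu q_{k+1}+(\mu d_kq_k)q_k\ \le\ q_k/\lambda+(1-1/\lambda)q_k .
\end{align*}
This proves \eqref{eq:height}.

\smallskip
{\em Step 3: what is needed to leave a ball.}
By local convergence, we may couple the ball of radius $r$ around the initially infected node with $T$, with failure probability $o(1)$ as $n\to\infty$. Consider a path $x_0,\dots,x_r$ from the root to depth $r$. For $i<r$, let $Y_i$ be the least level at which $x_i$ is balanced with respect to its children {\em other than $x_{i+1}$}. Put
\[
J_i=\max\big\{Y_i-K,\ \one[N_{x_ix_{i+1}}(\ell_K)\ge1]\big\}.
\]

Suppose $x_r$ is the first node at depth $r$ to be infected, and fix $i<r$. Let $U$ be $T$ with the subtree of $x_{i+1}$ removed. No node outside $U$ is infected before the first infection of $x_{i+1}$, and that infection comes from $x_i$. For $h\le i$, give $x_h$ the level
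\[
\max_{0\le j\le i}\,(Y_j-|h-j|),
\]
and extend the levels to the rest of $U$ by \eqref{eq:down}. The level of $x_h$ is at least $Y_h$, and the levels of its neighbors on the path exceed it by at most one. Together with \eqref{eq:three}, this gives \eqref{eq:five} throughout $U$.

By Lemma \ref{lem:barrier}, when $x_{i+1}$ is first infected we have $L_{x_i}<\ell_M$, where $M=\max_{j\le i}(Y_j-i+j)$. If $M=K$, then $N_{x_ix_{i+1}}(\ell_K)\ge1$, so $J_i\ge1$. If $M>K$, then $J_j\ge i+1-j$ for some $j\le i$. Thus in both cases some $j\le i$ has $J_j\ge i+1-j$. Apply this with $i=r-1$, then with $i=j-1$, and so on. We obtain indices
\begin{equation}\label{eq:cover}
0=j_0<j_1<\dots<j_s=r\qquad\text{with}\qquad J_{j_h}\ge j_{h+1}-j_h\quad(0\le h<s).
\end{equation}

\smallskip
{\em Step 4: counting paths.}
Under $\P^*$ the variables $J_i$ are independent. The number of children of $x_i$ off the path exceeds $d_k$ with probability at most $t_k$. Indeed, this number has the law of $\xi$ when $i=0$, and the probability is at most $t_k/\mu$ when $i>0$. Arguing as in Step 2, and now excluding every child with $H_w>k$, we get $\P^*(Y_i>k)\le t_k+e_k+d_kq_k$. Hence, for $m\ge1$,
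\[
\P^*(J_i\ge m)\le\pi_m:=s_{K+m-1}+d_{K+m-1}q_{K+m-1}+\gamma\ell_K\one_{m=1}.
\]
The numbers $\pi_m$ do not depend on $r$, and \eqref{eq:qsum} gives
\[
\sum_{m\ge1}\mu^m\pi_m\le\mu(S+S'+\gamma\ell_K)\le1/2.
\]
By \eqref{eq:spine}, the expected number of paths that satisfy \eqref{eq:cover} is at most
\[
a_r=\E D\sum_{s\ge1}\ \sum_{m_1+\dots+m_s=r}\ \prod_{h=1}^s\mu^{m_h}\pi_{m_h}.
\]
Since $\sum_ra_r\le\E D$, we have $a_r\to0$.

So, with probability at least $1-a_r-o(1)$, the virus never reaches depth $r$. In that case $Z_n\le|T|$. Also, Lemma \ref{lem:barrier} applies to $U=T$, with the root at its own height and the other levels given by \eqref{eq:down}. The extinction time is then at most $\sum_{v\in T}\ell_{k_v}$. Both bounds are finite random variables whose laws do not depend on $n$. This proves tightness.
\end{proof}

\noindent{\bf Discussion}.
The proof uses only the upper bound in \eqref{eq:sandwich}. It therefore remains valid when the attacker varies the rates $\gamma_{uv}(t)\in[0,\gamma]$ in any nonanticipating way: one inserts the factor $\gamma_{uv}/\gamma$ in the integral defining $C_{uv}$. In particular, the edges of $G_n$ may be turned on and off over time.

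\subsection{A necessary condition for a positive threshold}

In this subsection the defense is at most $f$, and $\gamma>0$ is fixed. Choose positive numbers $\ell_k$ with
\begin{equation}\label{eq:ladder2}
\ell_k+F(\ell_k)=o(\ell_{k+1}),\qquad\text{and put}\qquad b_k=1+f(\ell_k),\quad m_k=b_k^2\log^3(b_k\ell_k).
\end{equation}
Such a sequence exists for every $f$. Eventually $m_k$ increases to infinity.

We need a second way of generating some of the transitions. A {\em star} consists of a center $v$, some distinct neighbors called leaves, and one edge to each leaf. The leaves may have other neighbors in $G$. Let $\sigma_v$ be the first time $v$ is infected. To {\em switch} the star means that, after time $\sigma_v$, the cures of its nodes and the infections along its edges use the following fresh marks in place of the clocks.
\begin{itemize}
\item Each oriented edge of the star has a Poisson process of {\em arrows} of rate $\gamma$. An arrow at $s$ passes the infection, if present, along that edge at time $\sigma_v+s$.
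\item Each node $w$ of the star has a Poisson process of intensity one in $[0,\infty)^2$. A point $(s,y)$ cures $w$ at time $\sigma_v+s$ if $y\le\beta_w(\sigma_v+s)$.
\end{itemize}
Switching does not change any transition rate. The next two lemmas give local events that force the virus onward, whatever happens in the rest of the network.

\begin{lemma}\label{lem:relay}
\emph{(one level is lost per hop)}
Suppose that neither the edge $uw$ nor the node $w$ belongs to a switched star. On the event
\[
A_j(u,w)=\big\{N_{uw}(\ell_{j+1}-\ell_j)\ge R_w(F(\ell_j))+2\big\},
\]
the inequality $L_u(\infty)\ge\ell_{j+1}$ implies $L_w(\infty)\ge\ell_j$. Moreover, $1-\P(A_j)=O(1/\ell_{j+1})$.
\end{lemma}

\begin{proof}
Suppose $L_u(\infty)\ge\ell_{j+1}$ and $L_w(\infty)<\ell_j$. For large $t$ we have $C_{uw}(t)\ge\ell_{j+1}-\ell_j$ by \eqref{eq:sandwich}, while $B_w(t)\le F(\ell_j)$. On $A_j$, node $w$ then has at least two more infections than cures, which is impossible. The difference of the two Poisson variables in $A_j$ has mean and variance $(\gamma+o(1))\ell_{j+1}$, so Chebyshev's inequality gives the estimate.
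\end{proof}

\begin{lemma}\label{lem:star}
\emph{(a large star reaches a high level)}
Let $k$ be sufficiently large, and consider a switched star with center $v$ and at least $m_k/3$ leaves. There is an event of probability at least $1/2$, determined by the clocks and marks of the star, on which $\sigma_v<\infty$ implies $L_v(\infty)\ge\ell_{k-1}$.
\end{lemma}

\begin{proof}
Call a leaf $w$ usable if $N_{wv}(\ell_k/2)\ge1$. Up to time $\sigma_v$ we have $C_{wv}=L_w$, so a usable leaf has $L_w(\sigma_v)\le\ell_k/2$. With probability $1-o(1)$ as $k\to\infty$, there are two disjoint sets $Q_0,Q_1$ of $s=\lceil m_k/8\rceil$ usable leaves each. Condition on these sets.

During $[\sigma_v,\sigma_v+\ell_k/2]$, the cure rates of $v$ and of the usable leaves are at most $b=(1+\gamma)b_k$. Call a point $(s',y)$ with $y\le b$ a cure mark. Measure time from $\sigma_v$ in units of $1/b$. Cure marks now have rate $1$, arrows have rate $\alpha=\gamma/b\le1$, and there are $I=\lfloor b\ell_k/2\rfloor$ unit intervals available. By the definition of $m_k$,
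\begin{equation}\label{eq:starbig}
\alpha^2s\ge c\log^3I
\end{equation}
for a constant $c>0$ that depends only on $\gamma$.

We construct sets $W_i\subseteq[i,i+1]$, for $0\le i<I$, of length at least $1/2$, on which $v$ is infected. With probability $e^{-1/2}$ the center has no cure mark in $W_0=[0,1/2]$. Given $W_i$, let $P_i$ be the set of leaves in $Q_{i\bmod2}$ that receive an arrow from $v$ during $W_i$ and have no cure mark in $[i,i+2]$. These leaves are infected throughout $[i+1,i+2]$. Let $W_{i+1}$ be the set of $t\in[i+1,i+2]$ for which an arrow from $P_i$ to $v$ occurs in $[i+1,t]$, with no cure mark at $v$ between that arrow and $t$.

Because the two sets of leaves alternate, each stage uses marks that no earlier stage has examined. Each leaf of $Q_{i\bmod2}$ joins $P_i$ independently, with probability at least $e^{-2}(1-e^{-\alpha/2})\ge\alpha/20$. So $|P_i|\ge\alpha s/40$ except with probability $e^{-\alpha s/160}$.

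Divide $[i+1,i+2]$ into $M=\lceil12\log I\rceil$ equal cells. Suppose each cell contains an arrow from $P_i$ to $v$, and $v$ has at most $M/4-1$ cure marks in the interval. The start of the interval and each cure mark then remove at most $2/M$ from $W_{i+1}$, so $W_{i+1}$ has length at least $1/2$. A stage therefore fails with conditional probability at most
\[
e^{-\alpha s/160}+Me^{-\alpha^2s/(40M)}+2^{1-M/4},
\]
which is $o(1/I)$ by \eqref{eq:starbig}. The whole construction succeeds with probability $e^{-1/2}-o(1)\ge1/2$. In the original time unit, it gives $L_v(\infty)\ge I/(2b)\ge\ell_k/5\ge\ell_{k-1}$.
\end{proof}

\begin{theorem}\label{thm:nec}
\emph{(a general necessary condition)}
Let the defense be at most $f$. Suppose that $\mu=\infty$, or that some sequence satisfying \eqref{eq:ladder2} has
\begin{equation}\label{eq:div}
\sum_k\mu^k\,\E[\xi;\ \xi>m_k]=\infty.
\end{equation}
Then the defense has threshold zero.
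\end{theorem}

\begin{proof}
{\em Step 1: hubs and blocks.}
Choose $K$ so large that $\ell_k$ and $m_k$ increase for $k\ge K$, that $m_K\ge6$, that Lemma \ref{lem:star} holds for $k>K$, and that
\[
\sum_{j\ge K}(1-\P(A_j))+e^{-\gamma\ell_K/2}\le1/2.
\]
For $x>m_{K+1}$ let $\rk(x)=\max\{k>K:m_k<x\}$. Given $\Delta$, put
\[
\mathcal H=(m_{K+1},\Delta],\qquad\mu_\Delta=\E[\xi;\xi\le\Delta],\qquad\phi(x)=x\,\mu_\Delta^{\rk(x)-K-1}.
\]
If $\mu<\infty$, then \eqref{eq:div} implies $\E[\xi\mu^{\rk(\xi)};\xi>m_{K+1}]=\infty$. If $\mu=\infty$, then already $\E[\xi;\xi>m_{K+1}]=\infty$. In both cases, monotone convergence lets us fix $\Delta$ with
\begin{equation}\label{eq:24}
\mu_\Delta\ge1\qquad\text{and}\qquad\E[\phi(\xi);\xi\in\mathcal H]\ge24.
\end{equation}
A {\em hub} is a node whose forward degree $x$ lies in $\mathcal H$. Its {\em weight} is $\phi(x)\ge1$.

We first describe the {\em block} of a hub $v$ in a branching tree. Let $k=\rk(x)$ and $h=k-K\ge1$. Use $\lfloor x/2\rfloor$ children of $v$ as the leaves of a switched star. Through the other $\lceil x/2\rceil$ children, explore the tree to distance $h$ from $v$, expanding only nodes of forward degree at most $\Delta$. Call an explored path $v=w_0,w_1,\dots,w_h$ {\em open} if
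\begin{itemize}
\item the event of Lemma \ref{lem:star} holds for the star;
\item $A_{k-1-i}(w_{i-1},w_i)$ holds for $1\le i<h$;
\item $N_{w_{h-1}w_h}(\ell_K/2)\ge1$.
\end{itemize}
Each path is open with probability at least $1/4$. If it is open and $v$ is ever infected, the two lemmas give $L_{w_{h-1}}(\infty)\ge\ell_K$. Then $w_h$ is infected at some time, since otherwise $C_{w_{h-1}w_h}=L_{w_{h-1}}$ would pass the first point of $N_{w_{h-1}w_h}$.

The {\em successors} of $v$ are the hubs at the ends of open paths. By \eqref{eq:24}, their expected total weight is at least
\begin{equation}\label{eq:growth}
\frac14\cdot\frac x2\,\mu_\Delta^{h-1}\,\E[\phi(\xi);\xi\in\mathcal H]\ge3\phi(x).
\end{equation}
A block has at most $\Gamma$ edges, for a constant $\Gamma$. It does not examine the cure clocks of its end nodes $w_h$.

\smallskip
{\em Step 2: exploring $G_n$.}
The initially infected node is a hub with probability bounded away from zero. Assume that it is, set one of its half-edges aside, and place it in a queue. At each step, remove a hub from the queue and build its block by pairing half-edges. If a pairing meets a node discovered earlier, abandon the block at once, and delete that node from the queue if it is there. Otherwise switch the star, examine the clocks and marks of the block, and append the successors to the queue. Completed blocks use disjoint sets of clocks and marks. By induction, every hub that enters the queue is eventually infected.

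Run at most $\lceil\delta n\rceil$ steps. They discover at most $1+\Gamma\lceil\delta n\rceil$ nodes. The variables $D_n$ are uniformly integrable, so these nodes carry an arbitrarily small fraction of the half-edges if $\delta$ is small. Hence, given $\epsilon>0$, we can choose $\delta$ so that the following holds for large $n$. Conditionally on the exploration so far, each pairing can be coupled, with failure probability at most $\epsilon$, to lead to a new node with forward degree distributed as $\xi$. Each block then agrees with a block of the branching tree except with probability $\Gamma\epsilon$.

Let $\Phi_j$ be the total weight in the queue after $j$ steps. Its increments are bounded by a constant. By \eqref{eq:growth}, for small $\epsilon$ they have conditional mean at least $1$ while the queue is nonempty. So there is $\zeta>0$, independent of $n$, such that $e^{-\zeta\Phi_j}$ is a supermartingale up to the end of the exploration. Since $\Phi_0\ge1$, the queue stays nonempty for $\lceil\delta n\rceil$ steps with probability at least $1-e^{-\zeta}$. On that event $Z_n\ge\delta n$.

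\smallskip
{\em Step 3: the constructed process has the correct law.}
This needs checking, because the choice of stars depends on the marks. Let $X^{(j)}$ be the process in which only the stars from the first $j$ steps are switched. Thus $X^{(0)}$ is given by \eqref{eq:balance}. Condition on $G_n$, on the initial node, and on all clocks and marks examined in the first $j-1$ steps. This determines the star of step $j$, if there is one. The unexamined clocks and marks, including those of that star, remain independent Poisson processes.

In both $X^{(j-1)}$ and $X^{(j)}$, the transitions governed by examined clocks and marks now follow the same deterministic function of the past. Every other transition has intensity $\gamma X_u(1-X_v)$ or $\beta_vX_v$ in both processes. A nonexplosive multivariate point process is determined in law by its intensities as functions of its past \cite{Jac}. So $X^{(j-1)}$ and $X^{(j)}$ have the same conditional law. By induction, the final process has the law of $X^{(0)}$, jointly with $G_n$.
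\end{proof}

\noindent{\bf Discussion}.
For the responses considered next, $g_k$ is of order $f(\ell_k)$. The series \eqref{eq:conv} and \eqref{eq:div} then differ only by a logarithmic factor in the cutoff and a slightly steeper ladder. Neither difference affects the resulting criteria.

\subsection{Succinct conditions that are necessary and sufficient}

\begin{theorem}\label{thm:poly}
\emph{(characterization for polynomial responses)}
Let $\beta_v=f(L_v)$, where $f(x)\asymp x^a$ as $x\to\infty$ for some $a>0$. The threshold is positive if
\begin{equation}\label{eq:moment}
\mu<\infty\qquad\text{and}\qquad\E\big[D^2(\log D)^\kappa\big]<\infty,\quad\text{where }\kappa=\frac{\log\mu}{\log(1+a)}.
\end{equation}
Otherwise it is zero. For the linear rule $\beta_v=\rho L_v$, we have $\kappa=\log_2\mu$.
\end{theorem}

\begin{proof}
If $\mu=\infty$, apply Theorem \ref{thm:nec}. Let $\mu<\infty$ and put $p=1+a$, so that $F(x)\asymp x^p$ and $\mu=p^\kappa$. For every $A>0$, the sum of $\mu^k$ over those $k\ge0$ with $Ap^k<\log x$ has order $(\log x)^\kappa$. Hence
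\begin{equation}\label{eq:equiv}
\sum_k\mu^k\,\E[\xi;\ \log\xi>Ap^k]<\infty
\end{equation}
is equivalent to $\E[\xi(\log\xi)^\kappa]<\infty$, and thus to \eqref{eq:moment}.

If \eqref{eq:moment} holds, take $\ell_k=\exp(p^k)$. Then $g_k=\exp(ap^k)$ and \eqref{eq:ladder} holds. Condition \eqref{eq:conv} is \eqref{eq:equiv} with $A=2a$, so Theorem \ref{thm:suff} applies.

If \eqref{eq:moment} fails, take $\ell_k=\exp(p^k-k)$. Then $F(\ell_k)/\ell_{k+1}=O(e^{-ak})$ and $\ell_k/\ell_{k+1}\to0$, so \eqref{eq:ladder2} holds. Also $\log m_k=O(p^k)$. The failure of \eqref{eq:equiv} gives \eqref{eq:div}, so Theorem \ref{thm:nec} applies.
\end{proof}

\noindent{\bf Physical meanings of Theorem \ref{thm:poly}}.
Under the linear rule, rescaling time shows that the outbreak size depends on the rates only through $\gamma/\sqrt\rho$. If \eqref{eq:moment} holds, any given virus is therefore contained by a sufficiently large $\rho$ that does not depend on $n$. If $\E D_n^2$ is bounded, Proposition \ref{prop:cost} shows that the average final cure rate is bounded too. If \eqref{eq:moment} fails, the virus still dies out, but no fixed $\rho$ prevents a global outbreak.

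\begin{theorem}\label{thm:speed}
\emph{(the critical speed of adaptation)}
Suppose $\P(D>x)\asymp x^{1-\tau}$. For $\tau>3$, put $c_*=\sqrt{\log\mu/(\tau-3)}$.
\begin{enumerate}
\item[(i)] If $\tau>3$ and $\liminf_{x\to\infty}f(x)e^{-c_*\sqrt{\log x}}>0$, then every defense that is at least $f$ has a positive threshold.
\item[(ii)] If $\tau>3$ and $f(x)=O\big(e^{c\sqrt{\log x}}\big)$ for some $c<c_*$, then every defense that is at most $f$ has threshold zero.
\item[(iii)] If $2<\tau\le3$, then every defense that is at most some response function has threshold zero.
\end{enumerate}
\end{theorem}

\begin{proof}
In (iii) we have $\mu=\infty$, and Theorem \ref{thm:nec} applies. For $\tau>3$ we have
\[
\E[\xi;\xi>y]\asymp y^{3-\tau}\qquad\text{and}\qquad\mu=e^{c_*^2(\tau-3)}.
\]

(i) Take $\ell_k=\exp(u_k^2)$, where
\[
u_k=\frac{c_*k}2+\frac{\log k}{c_*(\tau-3)}.
\]
Then $\log g_k=(u_{k+1}-u_k)(u_{k+1}+u_k)=c_*u_k+O(1)$. The second difference of $u_k^2$ tends to $c_*^2/2$, so $g_{k+1}/g_k\to e^{c_*^2/2}>1$. For some $\epsilon>0$ and all large $k$,
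\[
F(\ell_k)\ge\tfrac12\ell_kf(\ell_k/2)\ge\epsilon\,\ell_ke^{c_*u_k}.
\]
Thus \eqref{eq:ladder} holds. Finally, $\mu^k\E[\xi;\xi>g_k^2]\asymp\mu^ke^{-2c_*(\tau-3)u_k}=k^{-2}$. Theorem \ref{thm:suff} applies.

(ii) We may assume $c>0$. Choose $c'\in(c,c_*)$ and take $\ell_k=\exp(c'^2k^2/4)$. Then $b_k=O(e^{cc'k/2})$, while $\ell_{k+1}/\ell_k\ge e^{c'^2k/2}$. Since $\ell_k+F(\ell_k)\le b_k\ell_k$, condition \eqref{eq:ladder2} holds. Also $m_k=O(k^6e^{cc'k})$, so $\mu^km_k^{3-\tau}\to\infty$. Theorem \ref{thm:nec} applies.
\end{proof}

\noindent{\bf Physical meanings of Theorem \ref{thm:speed}}.
The critical response grows faster than every power of $\log x$ and slower than every power of $x$. So for $\tau>3$ the linear rule adapts much faster than a positive threshold requires, while a logarithmic rule is too slow. Part (i) is achieved by nodes that know only their own history, and part (ii) shows that global information cannot lower the constant $c_*$. By part (iii), when $\tau\le3$ some nodes must receive more protection than any function of their own infected time provides, as they do under the degree-proportional allocation of \cite{BCGS}.

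\subsection{Containment when the attacker chooses the initial infection}

An attacker may start from the nodes of largest degree. A polynomial response withstands this.

\begin{theorem}\label{thm:seeds}
\emph{(containment from any small initial set)}
Let the defense be at least $f$, where $\liminf_{x\to\infty}f(x)/x^a>0$ for some $a>0$. Suppose $\sup_n\E D_n^{2+\epsilon}<\infty$ for some $\epsilon>0$. Then there is $\gamma_0>0$ with the following property. If $\gamma\le\gamma_0$ and at most $o(n)$ nodes are initially infected, chosen with full knowledge of $G_n$, then $Z_n/n\to0$ in probability.
\end{theorem}

\begin{proof}
We may assume $a,\epsilon\le1$. Take $\eta=1$ and $\ell_k=\exp((1+a/2)^k)$. Let $K$ be large and $\gamma\le\ell_K^{-2}$. Below, $C$ denotes constants that do not depend on $K$ or $n$.

Attach the clock $N_{vu}$ to the corresponding half-edge of $v$. Let $h_v$ be the least $k\ge K$ such that $v$ is $k$-regular and $\deg(v)\le\ell_k^{a/4}$. Assign the levels $k_v=\max_u(h_u-\dist(u,v))$. Then $k_v\ge h_v$, and adjacent levels differ by at most one. Since $1+\ell_k^{a/4}\ell_{k+1}<F(\ell_k)/2$ for $k\ge K$, Lemma \ref{lem:barrier} applies with $U=V$. So $L_v<\ell_{k_v}$ at all times, for every initial configuration.

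Let $J_v$ be the larger of $h_v-K$ and the indicator that $N_{vu}(\ell_K)\ge1$ for some half-edge of $v$. Call an edge {\em exposed} if it has an endpoint $v$ with $\dist(u,v)<J_u$ for some node $u$. If $v$ ever transmits, then either $k_v>K$ or $J_v\ge1$. Hence the virus uses only exposed edges, and for every $N$,
\[
Z_n\le N\sum_vX_v(0)+\#\{v:\text{the exposed component of $v$ has more than $N$ nodes}\}.
\]
It suffices to show that the exposed component of a uniform node $o$ has tight size. Balls of fixed radius have tight size, so we bound the probability that this component reaches a large distance $r$.

The $J_v$ are independent of each other and of the pairing. For large $K$, all $m\ge1$ and $\deg(v)\ge1$,
\begin{equation}\label{eq:Jtail}
\P(J_v\ge m)\le\deg(v)^\epsilon\,\omega_m,\qquad\omega_m=\ell_{K+m-1}^{-a\epsilon/4}.
\end{equation}
To see this, write $\ell=\ell_{K+m-1}$. The bound is trivial if $\deg(v)>\ell^{a/4}$. Otherwise \eqref{eq:irregular} and the choice of $\gamma$ bound the probability by $(\ell^{1/4}+1)e^{-\ell/2}+\ell^{-3/4}\le\omega_m$. The numbers $\omega_m$ decay doubly exponentially. In particular, for every fixed $A$, the sum $\sum_mA^m\omega_m^\epsilon$ is finite and tends to $0$ as $K\to\infty$.

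We first discard distant nodes. Let $M$ be the number of half-edges. For $j\le M/4$, counting paths bounds the expected number of nodes at distance $j$ from $u$ by
\[
\deg(u)\Big(\frac{2\sum_v\deg(v)^2}{M}\Big)^{j-1}\le\deg(u)\,C^j .
\]
For $j>M/4$ the final bound holds because $n\le C^j$. A node at distance $j$ from $o$ can expose an edge in the ball of radius $r$ only if $J_u>j-r$. So the probability that a node at distance greater than $r'\ge r$ does this is at most
\[
\E D_n^{1+\epsilon}\sum_{j>r'}C^j\omega_{j-r}.
\]
This tends to $0$ as $r'\to\infty$, uniformly in $n$. By local convergence, it remains to show that $\mathcal T$ is unlikely to have an exposed path from the root to depth $r$.

For a path $x_0,\dots,x_r$, let $Y_i\ge0$ be the supremum of $J_u-\dist(u,x_i)$ over those $u$ whose nearest node on the path is $x_i$. These nodes expose at most $2Y_i$ edges of the path. So an exposed path has $2\sum_iY_i\ge r$. Under $\P^*$ the $Y_i$ are independent, and $\E^*\deg(x_i)^\epsilon\le C$ because $\E D^{2+\epsilon}<\infty$. Given $\deg(x_i)=s$, a union bound and \eqref{eq:Jtail} show that some $u\ne x_i$ makes $Y_i\ge m$ with probability at most
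\[
\min\Big\{1,\ Cs\sum_{j\ge1}\mu^j\omega_{m+j}\Big\}\le Cs^\epsilon\sum_{j\ge1}\mu^j\omega_{m+j}^\epsilon .
\]
Therefore $\P^*(Y_i\ge m)\le C\sum_{j\ge0}\mu^j\omega_{m+j}^\epsilon$. Fix $K$ so large that $\E^*(4\mu)^{2Y_i}\le2$ for all $i$. By \eqref{eq:spine} and Markov's inequality, the expected number of exposed paths to depth $r$ is at most $\E D\cdot\mu^{r-1}(4\mu)^{-r}2^{r+1}$. This tends to $0$ as $r\to\infty$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

A defense in which each node reacts only to its own infections can restore the epidemic threshold in scale-free random networks. For polynomial responses, including the rule of Xu et al., we characterized the degree distributions for which it does. For power laws with exponent $\tau>3$, we found the critical speed of adaptation together with its constant.

Several questions remain open. Our two general conditions do not match for every response; in particular, Theorem \ref{thm:suff} does not cover bounded or polylogarithmic $f$. Is there one criterion that contains both Theorem \ref{thm:poly} and the exponential-moment criterion of \cite{BNNS,HD}? Does Theorem \ref{thm:seeds} hold down to the critical response? How does the critical constant change in the semi-adaptive scenario of \cite{Xu}, when all nodes follow a common schedule in time?

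\begin{thebibliography}{99}\small

\bibitem{BKV} Z. Bartha, J. Komj\'athy, and D. Valesin. 2023. Degree-penalized contact processes. arXiv:2310.07040.

\bibitem{BBCS} N. Berger, C. Borgs, J. Chayes, and A. Saberi. 2005. On the spread of viruses on the Internet. In {\em Proc. ACM-SIAM SODA}, 301--310.

\bibitem{BNNS} S. Bhamidi, D. Nam, O. Nguyen, and A. Sly. 2021. Survival and extinction of epidemics on random graphs with general degree. {\em Ann. Probab. 49}, 244--286.

\bibitem{BCGS} C. Borgs, J. Chayes, A. Ganesh, and A. Saberi. 2010. How to distribute antidote to control epidemics. {\em Random Structures Algorithms 37}, 204--222.

\bibitem{CWWLF} D. Chakrabarti, Y. Wang, C. Wang, J. Leskovec, and C. Faloutsos. 2008. Epidemic thresholds in real networks. {\em ACM Trans. Inf. Syst. Secur. 10}, 4, 1--26.

\bibitem{CD} S. Chatterjee and R. Durrett. 2009. Contact processes on random graphs with power law degree distributions have critical value 0. {\em Ann. Probab. 37}, 2332--2356.

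\bibitem{EK} S. Ethier and T. Kurtz. 1986. {\em Markov Processes: Characterization and Convergence}. Wiley.

\bibitem{FMO} J. Fernley, P. M\"orters, and M. Ortgiese. 2023. The contact process on a graph adapting to the infection. arXiv:2312.06251.

\bibitem{FLP} A. Fey, L. Levine, and Y. Peres. 2010. Growth rates and explosions in sandpiles. {\em J. Stat. Phys. 138}, 143--159.

\bibitem{GMT} A. Ganesh, L. Massouli\'e, and D. Towsley. 2005. The effect of network topology on the spread of epidemics. In {\em Proc. IEEE Infocom}.

\bibitem{HDM} Z. He, S. Dhara, and D. Mukherjee. 2026. Waning immunity fails to restore a positive epidemic threshold on power-law networks. arXiv:2604.24684.

\bibitem{vdH} R. van der Hofstad. 2024. {\em Random Graphs and Complex Networks, Volume 2}. Cambridge University Press.

\bibitem{HD} X. Huang and R. Durrett. 2020. The contact process on random graphs and Galton--Watson trees. {\em ALEA 17}, 159--182.

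\bibitem{JM} E. Jacob and P. M\"orters. 2017. The contact process on scale-free networks evolving by vertex updating. {\em R. Soc. Open Sci. 4}, 170081.

\bibitem{Jac} J. Jacod. 1975. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. {\em Z. Wahrsch. Verw. Gebiete 31}, 235--253.

\bibitem{LPP} R. Lyons, R. Pemantle, and Y. Peres. 1995. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. {\em Ann. Probab. 23}, 1125--1138.

\bibitem{MS} L. M\'enard and A. Singh. 2016. Percolation by cumulative merging and phase transition for the contact process on random graphs. {\em Ann. Sci. \'Ec. Norm. Sup\'er. 49}, 1189--1238.

\bibitem{PV} R. Pastor-Satorras and A. Vespignani. 2001. Epidemic spreading in scale-free networks. {\em Phys. Rev. Lett. 86}, 3200--3203.

\bibitem{Pem} R. Pemantle. 1992. The contact process on trees. {\em Ann. Probab. 20}, 2089--2116.

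\bibitem{Sta} A. Stacey. 2003. Partial immunization processes. {\em Ann. Appl. Probab. 13}, 669--690.

\bibitem{WYAS} L. Walsh, M. Ye, B. D. O. Anderson, and Z. Sun. 2023. Decentralised adaptive-gain control for eliminating epidemic spreading on networks. arXiv:2305.16658.

\bibitem{Xu} S. Xu, W. Lu, L. Xu, and Z. Zhan. 2013. Adaptive epidemic dynamics in networks: Thresholds and control. arXiv:1311.2180.

\end{thebibliography}

\end{document}
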